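\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\eps{\varepsilon}
\def\wh{\widehat}
\newcommand{\ea}{\varepsilon_{\mathrm{avg}}}
\newcommand{\bt}{{\bar\tau}}
\newcommand{\cU}{\mathcal U}\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}\newcommand{\cX}{\mathcal X}
\newcommand{\sU}{\mathsf U}\newcommand{\sV}{\mathsf V}
\newcommand{\sW}{\mathsf W}\newcommand{\sX}{\mathsf X}
\newcommand{\sB}{\mathsf B}\newcommand{\sG}{\mathsf G}
\newcommand{\sP}{\mathsf P}\newcommand{\sQ}{\mathsf Q}
\newcommand{\sR}{\mathsf R}
\newcommand{\bA}{\mathbf A}\newcommand{\bD}{\mathbf D}
\newcommand{\bI}{\mathbf I}\newcommand{\bP}{\mathbf P}
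\newcommand{\bQ}{\mathbf Q}\newcommand{\bS}{\mathbf S}
\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bPi}{\mathbf\Pi}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Lower bounds for low-rank time integration and the role of\\
normal components in second-order BUG integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust error bounds for low-rank integrators say that the error is small if the normal component of the vector field is small. We prove a converse. For a bounded Lipschitz vector field, every sequence of tree tensor networks of ranks at most $r$ that follows the solution with error $E$ on a grid of width $h$ has an average normal component of size $O(\min\{r^{1/4}E^{1/2}+r^{1/2}h,\ E^{1/3}+h^{1/2}\})$. The exponents are sharp. The constants depend on the tree, but not on dimensions or singular values. We apply this to the second-order parallel and augmented basis-update \& Galerkin (BUG) integrators of Kusch and Sulz, with exact substeps and with one adjustment each on trees of height above one. Their error bound contains the normal components at ranks $r$ and $2r$ in the form $h\eps_r+\eps_{2r}$. We show that no hypothesis on $\eps_r$ is needed, since $h\eps_r$ can be replaced by $\min\{h\eps_r,\ r^{1/2}h^2,\ h^{3/2}\}$. Matrix examples without rank-$2r$ normal component and without truncation error attain this expression for both integrators. Hence, if only these two quantities are controlled, the order is two for bounded ranks and exactly $3/2$ uniformly in the rank.
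\end{abstract}

\section{Introduction}\label{sec:intro}
We ask how accurately a sequence of low-rank tensors can follow the solution of a tensor differential equation
\begin{equation}\label{eq:ode}
\dot A(t)=F(t,A(t)),\qquad A(t)\in\C^{n_1\times\dots\times n_d},\quad 0\le t\le1 .
\end{equation}
Dynamical low-rank approximation \cite{KL} keeps the part of $F$ that is tangent to a manifold of rank-$r$ matrices or tensors and discards the normal component. Since \cite{KLW}, integrators have been analyzed under the hypothesis that this component is at most $\eps_r$. The resulting bounds are called robust, because their constants do not involve small singular values. They are available for tree tensor networks \cite{CLW,CLS,CKLS} and for methods of higher order \cite{KV,NR,HKS}, and each of them contains a term proportional to $\eps_r$.

Some second-order basis-update \& Galerkin (BUG) integrators have a finer bound. After $N=1/h$ steps with initial error $\delta$ and truncation tolerance $\vartheta$, it reads
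\begin{equation}\label{eq:known}
\|Y^N-A(1)\|\le C\,(\delta+h^2+h\eps_r+\eps_{2r}+N\vartheta),
\end{equation}
where $\eps_{2r}$ is the normal component at the doubled rank. For matrices, \eqref{eq:known} was proved for the midpoint integrator in \cite{CEKL} and for a parallel integrator in \cite{K}. Kusch and Sulz \cite{KS} carry it over to a parallel and an augmented integrator for Tucker tensors and tree tensor networks. The appeal of \eqref{eq:known} lies in the expectation that $\eps_{2r}\ll\eps_r$. This raises two questions. How far below the rank-$r$ normal component can the error of a low-rank method be? And does the term $h\eps_r$ have to be there?

We answer both for bounded Lipschitz $F$. Let $\ea$ be the normal component at the iterates, averaged over the steps. Theorem~\ref{thm:lower} bounds the error of \emph{any} low-rank method from below in terms of $\ea$. For matrices of rank at most $r$, the largest local error $\eta$ and the largest global error $E$ satisfy
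\[
N\eta\ge\ea-C\sqrt r\,h,\qquad
E\ge c\,\frac{\ea^2}{\sqrt r}-\sqrt r\,h^2,\qquad
E\ge c\,\ea^3-h^{3/2},
\]
and the same holds on every tree with other constants. For the integrators of \cite{KS}, in the form given in Section~\ref{sec:recap}, this has two consequences (Theorem~\ref{thm:upper}). First, $\eps_{2r}+N\vartheta$ is at least a multiple of $\ea$, up to $O(\sqrt r\,h)$. This limits what the passage from $\eps_r$ to $\eps_{2r}$ can gain. Second, the lower bounds can be inserted into \eqref{eq:known}, and $h\eps_r$ then improves to
\[
\min\{h\ea,\ \sqrt r\,h^2,\ h^{3/2}\}.
\]
No further improvement of this term is possible, in any of its three parameters, even for equations that are affine near a polynomial solution (Theorem~\ref{thm:example}).

For a differentiable curve $Y$ of constant rank, the residual $\dot Y-F(t,Y)$ is at least as large as the normal component, by the variational principle of \cite{KL}. For a time step, the same argument incurs a curvature term that involves the inverse of the smallest singular value. To our knowledge, no robust substitute was known. The estimates in \cite[Lemma~1]{KV} and \cite[Remark~4]{CEKL} go in the opposite direction, from a small normal component to a small approximation or truncation error. Recent negative results concern the order of the Strang projector-splitting integrator \cite{Z} and the ranks produced by step-truncation methods \cite{DSZ}. Our proofs borrow the subgradients of the nuclear norm \cite{W}, soft thresholding of singular values \cite{CCS}, and the telescoping identity for products of projections that is familiar from the Kaczmarz algorithm \cite{KM}.

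Section~\ref{sec:recap} recalls the two integrators. The lower bounds are proved in Section~\ref{sec:lower} and turned into an error bound in Section~\ref{sec:upper}. Section~\ref{sec:examples} contains the examples that show sharpness.

\section{Recap: Second-order BUG integrators}\label{sec:recap}
Throughout, $\|\cdot\|$ is the Frobenius norm, $h=1/N$ and $t_n=nh$. Other time intervals follow by rescaling. We describe the integrators by subspaces, since the choice of bases plays no role here.

\subsection{Tree tensor networks and normal components}
Fix a rooted tree $\bt$ with leaves $1,\dots,d$, in which every inner vertex has at least two children. Trees of height one give Tucker tensors, and $d=2$ gives matrices. For a proper subtree $\tau<\bt$, arrange a tensor $Y$ as a matrix whose rows are indexed by the modes in $\tau$. Let $\col_\tau(Y)$ and $\row_\tau(Y)$ be the ranges of this matrix and of its transpose. Their dimensions are the tree ranks of $Y$.

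Consider subspaces $\cW_\tau$ for the modes in $\tau$ and $\cX_\tau$ for the remaining modes. The corresponding orthogonal projections, extended by the identity to the whole tensor space, are written $\sW_\tau$ and $\sX_\tau$, and likewise for other letters. Projections that act on disjoint sets of modes commute. We set $\sW_\bt=0$, $\sX_\bt=I$ and
\[
\sB_\tau=\prod_{\sigma\text{ child of }\tau}\sW_\sigma,\qquad
\sG_\tau=(I-\sW_\tau)\sB_\tau\sX_\tau ,
\]
with $\sB_\tau=I$ at a leaf. The family $(\cW_\tau,\cX_\tau)$ is called \emph{nested} if $\sW_\tau\le\sB_\tau$ for all $\tau$, and $\sX_\sigma\le\sX_\tau\prod_\rho\sW_\rho$ whenever $\sigma$ is a child of $\tau$ and $\rho$ runs over the other children.

\begin{lemma}\label{le:nested}
For a nested family and every tensor $Z$,
\[
\Big\|Z-\sum_{\tau\le\bt}\sG_\tau Z\Big\|\le\sum_{\tau<\bt}\|(I-\sW_\tau)(I-\sX_\tau)Z\| .
\]
\end{lemma}
\begin{proof}
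The projections $\sW_\tau$ commute, since any two of them are ordered or act on disjoint modes. Enumerate the proper subtrees with children before parents, and let $\sQ_\tau$ be the product of $I-\sW_\tau$ with all earlier $\sW_\rho$. The sum of the $\sQ_\tau$ telescopes to $I-\sG_\bt$. An earlier $\rho$ either lies below $\tau$ or is disjoint from $\tau$. The factors of the first kind multiply to $\sB_\tau$, and those of the second kind satisfy $\sW_\rho\ge\sX_\tau$. Thus $\sQ_\tau\sX_\tau=\sG_\tau$, and
$I-\sum_{\tau\le\bt}\sG_\tau=\sum_{\tau<\bt}\sQ_\tau(I-\sW_\tau)(I-\sX_\tau)$.
\end{proof}

For a tensor $Y$, the spaces $\cU_\tau=\col_\tau(Y)$ and $\cV_\tau=\row_\tau(Y)$ are nested. Let $P^\perp(Y)$ be the projection onto the normal space at $Y$ of the manifold of tensors with the tree ranks of $Y$, and let $\sR_\tau=(I-\sU_\tau)(I-\sV_\tau)$. For matrices, $P^\perp(Y)=\sR_1$. In general,
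\begin{equation}\label{eq:cuts}
\max_{\tau<\bt}\|\sR_\tau Z\|\le\|P^\perp(Y)Z\|\le\sum_{\tau<\bt}\|\sR_\tau Z\| .
\end{equation}
The first inequality holds because $\sR_\tau$ annihilates tangent vectors. The second follows from Lemma~\ref{le:nested}, because $\sG_\tau Z$ is a variation of the single factor at $\tau$ and is therefore tangent.

\subsection{Formulation of the algorithms}\label{subsec:alg}
Let $\cU_\tau,\cV_\tau$ be the spaces of $Y^n$ and let $F^n=F(t_n,Y^n)$. A step from $t_n$ to $t_{n+1}$ has four parts.
\begin{enumerate}
\item \textbf{Pre-augment.} Let $\wh\sB_\tau$ be the product of the $\wh\sU_\sigma$ over the children of $\tau$, and let $\wh\sV_\bt=I$. From the leaves to the root, and then from the root to the leaves, define
\[
\wh\cU_\tau=\cU_\tau+\col_\tau(\wh\sB_\tau\sV_\tau F^n),\qquad
\wh\cV_\sigma=\cV_\sigma+\row_\sigma(\sU_\sigma\wh\sB_\tau\wh\sV_\tau F^n)\quad(\sigma\text{ a child of }\tau).
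\]
\item \textbf{Integrate.} For every $\tau\le\bt$ solve
\begin{equation}\label{eq:sub}
\dot Y_\tau=\sP_\tau F(t,Y_\tau),\qquad Y_\tau(t_n)=Y^n,\qquad \sP_\tau=\sB_\tau\wh\sV_\tau .
\end{equation}
The \emph{parallel} integrator forms $\sB_\tau$ from the spaces $\cW_\sigma=\wh\cU_\sigma$. The \emph{augmented} integrator proceeds from the leaves to the root and uses $\cW_\sigma=\wh\cU_\sigma+\col_\sigma(Y_\sigma(t_{n+1}))$.
\item \textbf{Assemble.} Set
\begin{equation}\label{eq:assemble}
\wh Y^{n+1}=Y_\bt(t_{n+1})+\sum_{\tau<\bt}(I-\sW_\tau)Y_\tau(t_{n+1}).
\end{equation}
For the augmented integrator the sum vanishes.
\item \textbf{Truncate.} Choose $Y^{n+1}$ with $\|Y^{n+1}-\wh Y^{n+1}\|\le\vartheta$.
\end{enumerate}
The equations \eqref{eq:sub} are solved exactly, and a rank-deficient basis is not padded with further directions. In both cases the family $(\cW_\tau,\wh\cV_\tau)$ is nested, and \eqref{eq:assemble} equals $\sum_{\tau\le\bt}\sG_\tau Y_\tau(t_{n+1})$.

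\begin{remark}\label{rem:versions}
For matrices and Tucker tensors, these are the integrators of \cite[Sections~3.1 and~4.1]{KS}. On higher trees each differs from the printed version in one point. In the augmented integrator we keep $\wh\cU_\tau$ in the new basis at every vertex, whereas \cite[Section~5.2]{KS} does so only at the leaves. In the parallel integrator, \eqref{eq:assemble} results if the matrix $\mathbf K_\tau(t_1)$ of \cite[Section~5.1.4]{KS} is formed from the connecting tensor \emph{after} its augmentation in the modes of the children. The printed formula uses the tensor before this augmentation, which loses an order. For example, take $\bt=((1,2),3)$ and $F=\dot A$ with $A(t)=(a_0+ta_1+\frac12t^2a_2)\otimes e\otimes e$, where the $a_i$ are orthonormal and $\|e\|=1$. Then $\wh\cU_{(1,2)}=\wh\cU_1\otimes\wh\cU_2$ contains the range of the printed $\mathbf K_{(1,2)}(t_1)$. No correction reaches the root, and the first step has the error $h^2/2$.
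\end{remark}

\section{Robust lower bounds}\label{sec:lower}
The only assumption on the equation is the following.
\begin{itemize}
\item[A1] For all arguments, $\|F(t,Y)\|\le B$ and $\|F(t,Y)-F(s,Z)\|\le L(|t-s|+\|Y-Z\|)$.
\end{itemize}
Every solution of \eqref{eq:ode} then has a Lipschitz derivative, with $\|\dot A\|\le M$ and $\|\ddot A\|\le M$ almost everywhere for $M=\max\{B,L(1+B)\}$. From now on, $C$ and the constants in $O(\cdot)$ depend only on $B$, $L$ and the tree.

Let $A$ be a solution and let $Y^0,\dots,Y^N$ be any tensors. Write $A_n$ for the solution with $A_n(t_n)=Y^n$. The local and global errors and the normal components of the sequence are
\begin{align*}
\eta&=\max_{n<N}\|Y^{n+1}-A_n(t_{n+1})\|, & E&=\max_{n\le N}\|Y^n-A(t_n)\|,\\
\eps^{(n)}&=\|P^\perp(Y^n)F(t_n,Y^n)\|, & \ea&=h\sum_{n<N}\eps^{(n)} .
\end{align*}

\begin{theorem}\label{thm:lower}
Under assumption A1, every sequence $Y^0,\dots,Y^N$ with tree ranks at most $r$, where $r\ge1$, satisfies
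\begin{align}
\ea&\le\kappa N\eta+C\sqrt r\,h, \label{eq:low1}\\
\ea&\le C\,(r^{1/4}E^{1/2}+\sqrt r\,h), \label{eq:low2}\\
\ea&\le C\,(E^{1/3}+h^{1/2}). \label{eq:low3}
\end{align}
Here $\kappa=1$ for matrices, and $\kappa$ is the number of proper subtrees otherwise. The constant $C$ is independent of the ranks, the dimensions and the singular values.
\end{theorem}

No such bound holds for a single step. If a singular value of $A$ passes through zero with unit speed at $t_n$, then the exact value $Y^n=A(t_n)$ has $\eps^{(n)}\ge1$. The point is that this cannot happen often. The proof has three ingredients.
\begin{itemize}
\item A normal velocity produces a kink in the nuclear norm, and convexity limits the total size of the kinks. Lemma~\ref{le:threshold} is a discrete version of this. Soft thresholding keeps the rank out of the term that contains the errors.
\item Normal components at different times obey a Bessel-type inequality, in which the rank does not appear at all. This is Lemma~\ref{le:bessel}.
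\item Both lemmas are applied on coarser grids, whose width is optimized as in Landau's inequality for the first derivative.
\end{itemize}

In both lemmas, $\bP_j$ and $\bQ_j$ are the orthogonal projections onto the kernels of $\bY_j^*$ and $\bY_j$. The normal part of a matrix $\bD$ at $\bY_j$ is thus $\bP_j\bD\bQ_j$.

\begin{lemma}\label{le:threshold}
Let $\bY_0,\dots,\bY_k$ be matrices of rank at most $r$, let $\lambda>0$, and suppose that $\|\bY_{j+1}-\bY_j-\bD_j\|\le\lambda$ for $0\le j<k$. Then
\[
\sum_{j=0}^{k-1}\|\bP_j\bD_j\bQ_j\|\le k\lambda+\sqrt r\,\Big(\|\bD_0\|+\|\bD_{k-1}\|+\sum_{j=1}^{k-1}\|\bD_j-\bD_{j-1}\|\Big).
\]
\end{lemma}
\begin{proof}
We use the real inner product $\langle\bX,\bZ\rangle=\operatorname{Re}\operatorname{tr}\bX^*\bZ$, the spectral norm $\|\cdot\|_2$ and its dual, the nuclear norm $\|\cdot\|_*$. Split $\bY_j=\bS_j+\lambda\bZ_j$, where $\bS_j$ and $\bZ_j$ arise from $\bY_j$ by replacing each singular value $s$ with $\max\{s-\lambda,0\}$ and $\min\{s/\lambda,1\}$, respectively. Then
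\[
\|\bZ_j\|_2\le1,\qquad\|\bZ_j\|\le\sqrt r,\qquad\langle\bZ_j,\bS_j\rangle=\|\bS_j\|_* .
\]
Fix $j$ and write $\Delta\bS=\bS_{j+1}-\bS_j$ and $\Delta\bZ=\bZ_{j+1}-\bZ_j$. If $\bW=\bP_j\bW\bQ_j$ and $\|\bW\|\le1$, then the column and row spaces of $\bW$ are orthogonal to those of $\bZ_j$, so that $\|\bZ_j+\bW\|_2\le1$. Hence
\[
\langle\bZ_j+\bW,\bS_{j+1}\rangle\le\|\bS_{j+1}\|_*=\langle\bZ_{j+1},\bS_{j+1}\rangle .
\]
Maximizing over $\bW$ gives $\|\bP_j\bS_{j+1}\bQ_j\|\le\langle\Delta\bZ,\bS_{j+1}\rangle$. Moreover, $\bP_j\bS_j=0$ and $\langle\Delta\bZ,\bS_j\rangle=\langle\bZ_{j+1},\bS_j\rangle-\|\bS_j\|_*\le0$. Therefore
\begin{equation}\label{eq:monotone}
\|\bP_j\,\Delta\bS\,\bQ_j\|\le\langle\Delta\bZ,\Delta\bS\rangle .
\end{equation}
Put $\bX=\bD_j-\Delta\bS$. The hypothesis says that $\|\lambda\Delta\bZ-\bX\|\le\lambda$, which implies $\langle\Delta\bZ,\bX\rangle\ge\|\bX\|^2/\lambda-\|\bX\|$. Together with \eqref{eq:monotone},
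\[
\|\bP_j\bD_j\bQ_j\|\le\|\bX\|+\langle\Delta\bZ,\bD_j-\bX\rangle
\le2\|\bX\|-\frac{\|\bX\|^2}\lambda+\langle\Delta\bZ,\bD_j\rangle
\le\lambda+\langle\bZ_{j+1}-\bZ_j,\bD_j\rangle .
\]
The claim follows by summing over $j$, summation by parts, and $\|\bZ_j\|\le\sqrt r$.
\end{proof}

The second lemma rests on the identity $\bP_j(\bY_l-\bY_j)\bQ_l=0$. It allows us to remove from $\bQ_j$, one after the other, its components in the later kernels.

\begin{lemma}\label{le:bessel}
Let $\bA$ be a matrix function on $[0,1]$ with Lipschitz derivative and $\|\dot\bA\|,\|\ddot\bA\|\le M$. Let $s_j=s_0+jH\in[0,1)$ for $0\le j\le k$, where $H>0$, and let $\bY_j$ be matrices of any rank with $\|\bY_j-\bA(s_j)\|\le E$. Then
\[
\Big(\sum_{j=0}^k\|\bP_j\dot\bA(s_j)\bQ_j\|^2\Big)^{1/2}\le4M+3\sqrt{k+1}\,\frac EH .
\]
\end{lemma}
\begin{proof}
Let $\bPi_{j,j}=\bQ_j$ and $\bPi_{j,l}=(\bI-\bQ_l)\bPi_{j,l-1}$ for $j<l\le k$. These products satisfy
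\begin{equation}\label{eq:kaczmarz}
\sum_{l=j+1}^k\bPi_{j,l-1}^*\bQ_l\bPi_{j,l-1}\le\bI,\qquad
\mathbf\Sigma_l:=\sum_{j=0}^l\bPi_{j,l}\bPi_{j,l}^*\le\bI .
\end{equation}
The first sum telescopes, since its terms equal $\bPi_{j,l-1}^*\bPi_{j,l-1}-\bPi_{j,l}^*\bPi_{j,l}$. The second bound follows by induction from $\mathbf\Sigma_l=(\bI-\bQ_l)\mathbf\Sigma_{l-1}(\bI-\bQ_l)+\bQ_l$. For $t\ge s_j$, let $\bPi_j(t)=\bPi_{j,l}$, where $l$ is the largest index with $s_l\le t$. The second bound shows that for every $t$ and every matrix $\bX$,
\begin{equation}\label{eq:frame}
\sum_{j:\,s_j\le t}\|\bX\bPi_j(t)\|^2\le\|\bX\|^2 .
\end{equation}
The difference quotient $\bD_j(t)=(\bA(t)-\bA(s_j))/(t-s_j)$, with $\bD_j(s_j)=\dot\bA(s_j)$, satisfies
\begin{equation}\label{eq:quotient}
\bD_j(t)=\dot\bA(t)-\int_{s_j}^t\frac{u-s_j}{t-s_j}\,\ddot\bA(u)\,du,\qquad
\dot\bD_j(t)=\int_{s_j}^t\frac{u-s_j}{(t-s_j)^2}\,\ddot\bA(u)\,du .
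\end{equation}
We integrate the derivative of $\bD_j(t)\bPi_j(t)$ over $[s_j,1]$ and account for the jumps at the points $s_l$. This gives
\begin{equation}\label{eq:three}
\dot\bA(s_j)\bQ_j=\bD_j(1)\bPi_j(1)-\int_{s_j}^1\dot\bD_j(t)\bPi_j(t)\,dt+\sum_{l=j+1}^k\bD_j(s_l)\bQ_l\bPi_{j,l-1}.
\end{equation}
We multiply by $\bP_j$ and estimate the three terms in the $\ell^2$ norm with respect to $j$.

By \eqref{eq:quotient}, the first term has norm at most $\|\dot\bA(1)\bPi_j(1)\|+\int_0^1\|\ddot\bA(u)\bPi_j(1)\|\,du$. By \eqref{eq:frame} and Minkowski's inequality, it contributes at most $2M$.

The second term has norm at most $J_j=\iint(t-s_j)^{-1}\|\ddot\bA(u)\bPi_j(t)\|\,du\,dt$, where the integral is over $s_j<u<t<1$. The Cauchy--Schwarz inequality on this triangle yields
\[
J_j^2\le\iint\frac{(t-u)^{1/2}}{(t-s_j)^2}\,du\,dt\ \iint\frac{\|\ddot\bA(u)\bPi_j(t)\|^2}{(t-u)^{1/2}}\,du\,dt .
\]
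The first factor is at most $4/3$. By \eqref{eq:frame}, the sum of the second factors over $j$ is at most $M^2\iint_{0<u<t<1}(t-u)^{-1/2}\,du\,dt=4M^2/3$. So the second term contributes at most $4M/3$.

After multiplication by $\bP_j$, the third term is the product of the block row $(\bP_j\bD_j(s_l)\bQ_l)_l$ and the block column $(\bQ_l\bPi_{j,l-1})_l$. The column has spectral norm at most one by \eqref{eq:kaczmarz}. Since $\bP_j(\bY_l-\bY_j)\bQ_l=0$, we have $\|\bP_j\bD_j(s_l)\bQ_l\|\le2E/((l-j)H)$. The row therefore has Frobenius norm at most $2\pi E/(\sqrt6H)\le3E/H$, and the third term contributes at most $3\sqrt{k+1}\,E/H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:cuts} it suffices to treat one matricization at a time. We may thus assume that the $Y^n$ are matrices.

Since $\ea\le B$, we may assume $\eta\le Bh$ in the proof of \eqref{eq:low1}. Then $\|Y^{n+1}-Y^n\|\le2Bh$. The matrices $\bD_n=hF(t_n,Y^n)$ satisfy $\|\bD_n\|\le Bh$ and $\|\bD_n-\bD_{n-1}\|\le L(1+2B)h^2$. Lemma~\ref{le:threshold} with $\lambda=\eta+Mh^2/2$ gives
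\[
\ea\le N\eta+\tfrac12Mh+\sqrt r\,h\,(2B+L(1+2B)),
\]
which is \eqref{eq:low1}.

For the other two bounds we may likewise assume $E\le1$. Let $\alpha_n=\|P^\perp(Y^n)\dot A(t_n)\|$, so that $\alpha_n\le M$ and $\eps^{(n)}\le\alpha_n+LE$. Choose an integer $1\le m\le N$, set $H=mh$, and split $\{0,\dots,N-1\}$ into its $m$ residue classes modulo $m$. Consider a class with the times $s_0,\dots,s_k$. We apply Lemma~\ref{le:threshold} with $\bD_j=H\dot A(s_j)$ and $\lambda=2E+MH^2/2$, and bound the last $\alpha_n$ of the class by $M$. This shows that the sum of the $\alpha_n$ over the class is at most $k\lambda/H+4\sqrt rM$. Lemma~\ref{le:bessel} applies to the class as well. Summing over the classes, we obtain
\[
h\sum_{n<N}\alpha_n\le\frac{2E}H+5\sqrt r\,MH,\qquad
h\sum_{n<N}\alpha_n\le\Big(h\sum_{n<N}\alpha_n^2\Big)^{1/2}\le\frac{3E}H+4M\sqrt H .
\]
For every $H_*\in[0,1]$ there is an admissible $H\in[H_*,H_*+h]$. The choice $H_*=r^{-1/4}E^{1/2}$ in the first bound gives \eqref{eq:low2}, and $H_*=E^{2/3}$ in the second gives \eqref{eq:low3}.
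\end{proof}

\begin{remark}
The tensors $Y^n$ need not come from an integrator. They may be best approximations, or they may be chosen within distance $E$ of $A(t_n)$ so as to make the normal component large. On average over time, the usual hypothesis of a small normal component therefore holds automatically in the $E$-neighborhood of a solution, with the bound $C(E^{1/3}+h^{1/2})$ for all ranks at once.
\end{remark}

\section{Robust error bound without the rank-$r$ normal component}\label{sec:upper}
We return to the integrators of Section~\ref{subsec:alg}. As in \cite[Section~3.2]{KS}, normal components are measured along the computation. In addition to A1 we assume:
\begin{itemize}
\item[A2] In every step, $\|(I-\wh\sU_\tau)(I-\wh\sV_\tau)F(t,\wh\sU_\tau Y_\tau(t))\|\le\eps_{2r}$ for all $\tau<\bt$ and $t\in[t_n,t_{n+1}]$.
\item[A3] The initial value satisfies $\|Y^0-A(0)\|\le\delta$.
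\end{itemize}
The tensor $\wh\sU_\tau Y_\tau(t)$ lies in $\wh\cU_\tau\otimes\wh\cV_\tau$, so its tree ranks are at most twice those of $Y^n$. By \eqref{eq:cuts}, A2 holds if the normal component of $F$ at these tensors is at most $\eps_{2r}$. For Tucker tensors, the left-hand side of A2 is the rank-$2r$ quantity that enters, at the midpoint of the step, in the proof of \cite[Lemma~3.7]{KS}. Nothing is assumed about the normal component at $Y^n$.

\begin{theorem}\label{thm:upper}
Let $Y^0,\dots,Y^N$ be computed by the parallel or the augmented integrator of Section~\ref{subsec:alg}, and let $r\ge1$ bound their tree ranks. Under assumptions A1--A3,
\begin{equation}\label{eq:up1}
\max_{n\le N}\|Y^n-A(t_n)\|\le C\Big(\delta+h^2+\min\{h\ea,\ \sqrt r\,h^2,\ h^{3/2}\}+\eps_{2r}+N\vartheta\Big)
\end{equation}
and
\begin{equation}\label{eq:up2}
\ea\le C\,(\sqrt r\,h+\eps_{2r}+N\vartheta).
\end{equation}
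The constant $C$ depends only on $B$, $L$ and the tree.
\end{theorem}

We need the local error bound behind \eqref{eq:known}, with the normal component of the current step in place of its maximum. For Tucker tensors this is essentially contained in \cite[Sections~3.2 and~4.2]{KS}. The proof for general trees is omitted there, so we give one.

\begin{lemma}\label{le:local}
Under A1 and A2, both integrators satisfy
\[
\|\wh Y^{n+1}-A_n(t_{n+1})\|\le C\,(h^3+h^2\eps^{(n)}+h\eps_{2r}).
\]
\end{lemma}
\begin{proof}
By the definition of the pre-augmented spaces,
\begin{align*}
(I-\wh\sU_\tau)F^n&=(I-\wh\sU_\tau)\big(\sR_\tau F^n+\sV_\tau(I-\wh\sB_\tau)F^n\big)&&(\tau<\bt),\\
(I-\wh\sV_\sigma)F^n&=(I-\wh\sV_\sigma)\big(\sR_\sigma F^n+\sU_\sigma(I-\wh\sB_\tau\wh\sV_\tau)F^n\big)&&(\sigma\text{ a child of }\tau).
\end{align*}
We have $\|\sR_\tau F^n\|\le\eps^{(n)}$ by \eqref{eq:cuts}. Induction from the leaves in the first identity, and then from the root in the second, shows that both left-hand sides are $O(\eps^{(n)})$.

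Set $\zeta=h^2+h\eps^{(n)}$ and let $t\in[t_n,t_{n+1}]$. All the projections $\wh\sU_\tau,\wh\sV_\tau$ fix $Y^n$, and $A_n(t)=Y^n+(t-t_n)F^n+O(h^2)$. Since $\sW_\sigma\ge\wh\sU_\sigma$, it follows that
\[
(I-\wh\sU_\tau)A_n(t)=O(\zeta),\qquad(I-\sP_\tau)A_n(t)=O(\zeta).
\]
By \eqref{eq:sub},
\[
Y_\tau(t)-\sP_\tau A_n(t)=\int_{t_n}^t\sP_\tau\big(F(s,Y_\tau(s))-F(s,A_n(s))\big)\,ds .
\]
Gronwall's inequality gives $Y_\tau(t)-A_n(t)=O(\zeta)$, and the integral is therefore $O(h\zeta)$. As $\sG_\tau=\sG_\tau\sP_\tau$, we obtain
\[
\wh Y^{n+1}-\sum_{\tau\le\bt}\sG_\tau A_n(t_{n+1})=O(h\zeta).
\]
By Lemma~\ref{le:nested} and $\sW_\tau\ge\wh\sU_\tau$, it remains to bound
\[
(I-\wh\sU_\tau)(I-\wh\sV_\tau)A_n(t_{n+1})=\int_{t_n}^{t_{n+1}}(I-\wh\sU_\tau)(I-\wh\sV_\tau)F(t,A_n(t))\,dt
\]
for $\tau<\bt$. Because $A_n(t)=\wh\sU_\tau Y_\tau(t)+O(\zeta)$, assumption A2 bounds this by $h\eps_{2r}+O(h\zeta)$.
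\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Truncation adds at most $\vartheta$ to the local error in Lemma~\ref{le:local}. Propagating the local errors with the exact flow gives
\begin{equation}\label{eq:fan}
E\le C_0\,(\xi+h\ea),\qquad\xi=\delta+h^2+\eps_{2r}+N\vartheta .
\end{equation}
Now we apply the lower bounds to the computed sequence. By \eqref{eq:low2}, \eqref{eq:low3} and Young's inequality,
\begin{align*}
C_0h\ea&\le C(hr^{1/4}E^{1/2}+\sqrt r\,h^2)\le\tfrac12E+C\sqrt r\,h^2,\\
C_0h\ea&\le C(hE^{1/3}+h^{3/2})\le\tfrac12E+Ch^{3/2}.
\end{align*}
Inserted into \eqref{eq:fan}, these give $E\le C(\xi+\sqrt r\,h^2)$ and $E\le C(\xi+h^{3/2})$. Together with \eqref{eq:fan} itself, this proves \eqref{eq:up1}. Finally, Lemma~\ref{le:local} and $\eps^{(n)}\le B$ give $N\eta\le C(h+\eps_{2r})+N\vartheta$, so that \eqref{eq:up2} follows from \eqref{eq:low1}.
\end{proof}

\begin{remark}
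Unlike $h\eps_r$, the term $\eps_{2r}$ cannot be replaced by a power of $h$. For $F\equiv e_2e_2^\top$ and $Y^0=e_1e_1^\top$, both integrators remain at $Y^0$.
\end{remark}

\section{Examples}\label{sec:examples}
All examples are real matrix equations. They show that the dependence on $h$, $r$, $E$ and $\ea$ is sharp. We make no such claim for the dependence of the constants on the tree.

\subsection{Sharpness of the lower bounds}
\begin{proposition}\label{pr:sharp}
For every $N$, each of the following occurs for a matrix equation that satisfies A1 with $B=L=1$ and a sequence of rank at most $r$.
\begin{itemize}
\item[(a)] $\ea=N\eta=1$.
\item[(b)] $\eta=E=0$ and $\ea=\min\{\sqrt r\,h,\ h^{1/2}\}$, for any $r\ge1$.
\item[(c)] $\ea\ge\mu/\sqrt2$ and $E\le2\mu^2/\sqrt r$, for any $r\ge2$ and $0<\mu\le r^{-1/2}$.
\end{itemize}
\end{proposition}
Thus the factor $\kappa=1$ in \eqref{eq:low1} is optimal, and so are the terms $\sqrt r\,h$ (for $r\le N$) and $h^{1/2}$. Part (c) attains the term $r^{1/4}E^{1/2}$ in \eqref{eq:low2}. With $\mu=r^{-1/2}$ it attains the term $E^{1/3}$ in \eqref{eq:low3}.

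\begin{proof}
In each case $F(t,Y)=\dot A(t)$. For (a), take a constant $F$ of norm one and $Y^n=0$. For (b), let $k=\min\{r,N\}$, $A(t)=k^{-1/2}\diag(t-t_0,\dots,t-t_{k-1})$ and $Y^n=A(t_n)$. Then $\eps^{(n)}=k^{-1/2}$ for $n<k$, and $\eps^{(n)}=0$ otherwise. For (c), let $\omega=1/(\mu\sqrt r)$ and
\[
A(t)=\frac\mu\omega\,\diag\big(\sin(\omega t-\pi j/r)\big)_{j=1}^r .
\]
Then $\|\dot A\|\le1$ and $\|\ddot A\|\le1$. At each $t_n$, one of the phases lies within $\pi/(2r)$ of a multiple of $\pi$. Let $Y^n$ be $A(t_n)$ with this entry set to zero. The error is at most $\pi\mu/(2r\omega)\le2\mu^2/\sqrt r$, and $\eps^{(n)}\ge\mu\cos(\pi/(2r))\ge\mu/\sqrt2$.
\end{proof}

\subsection{Order reduction of both integrators}
\begin{theorem}\label{thm:example}
Let $N\ge1$, $r\ge4$ and $\eps>0$. For each of the two integrators of Section~\ref{subsec:alg}, run with $\vartheta=0$, there is a matrix equation, depending on $N$, $r$ and $\eps$, with the following properties.
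\begin{itemize}
\item Assumptions A1--A3 hold with $B=L=4$ and $\eps_{2r}=\delta=0$.
\item The solution is a polynomial whose derivatives of all positive orders are bounded by $3$ on $[0,1]$, and $F$ is affine in $Y$ within distance one of the solution.
\item The iterates have rank at most $r$, they satisfy $\ea\le\eps$, and
\[
\|Y^N-A(1)\|\ge\tfrac1{52}\min\{h\eps,\ \sqrt r\,h^2,\ h^{3/2}\}.
\]
\end{itemize}
\end{theorem}

The equation has two blocks. In the first block, one singular value after the other passes through zero at a grid point. The pre-augmentation finds the missing direction on one side only, so that $\eps_{2r}=0$ while one substep is still inaccurate. A linear coupling passes this inaccuracy on to the second block, in a new direction $g_n$ in each step. Orthogonal errors would add up only in the mean square. We therefore place $g_n+\psi$ in the pre-augmented basis, which turns a fixed part of every local error into the common direction $\psi$.

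\begin{proof}
Set $k=\min\{r-3,N\}$, $\mu=\min\{k^{-1/2},\eps/(kh)\}$ and $\gamma=\mu h^2/2$. Note that $k\gamma\le1/2$.

(a) \emph{The equation.} With the unit vectors $e_0,\dots,e_k$ of $\R^{k+1}$, let
\[
\bX(t)=e_ke_k^\top+\mu\sum_{j=0}^{k-1}(t-t_j)\,e_j(e_j+e_k)^\top .
\]
Let $a_0,a_1,a_2,b,\psi,g_0,\dots,g_{k-1}$ be an orthonormal basis of $\R^{k+5}$. By Hermite interpolation there is a vector polynomial $\varphi$ with $\varphi(t_n)=0$ for $n\le N$ and $\dot\varphi(t_n)=g_n+\psi$ for $n<k$. Choose $\nu>0$ so small that all derivatives of $\nu\varphi$ are bounded by one on $[0,1]$. Put
\[
z(t)=a_0+ta_1+\tfrac12t^2a_2,\qquad \bZ(t)=[\,z(t),\ b+\nu\varphi(t)\,]\in\R^{(k+5)\times2}.
\]
The solution is the block diagonal matrix $A=\diag(\bX,\bZ)$ for the augmented integrator, and $A=\diag(\bX^\top,\bZ)$ for the parallel integrator. It has $k+3\le r$ columns. We define
\[
F(t,Y)=\dot A(t)+\chi\big(\mathcal L(Y-A(t))\big),\qquad
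\mathcal L(Y)=\diag\Big(0,\ \Big[\sum_{j<k}Y_{jj}\,g_j,\ 0\Big]\Big).
\]
Here $Y_{jj}$ are the diagonal entries of the first block, and $\chi$ is the nearest-point projection onto the unit ball, which only serves to make $F$ bounded. We have $\|\mathcal L\|=1$, $\|\dot A\|\le\sqrt5$ and $\|\ddot A\|\le\sqrt2$, so that A1 holds with $B=L=4$. We start from $Y^0=A(0)$.

We show by induction that $Y^n$ agrees with $A(t_n)$, except that $z(t_n)$ is replaced by a real vector $z^n$ with
\begin{equation}\label{eq:induction}
\|z^n-z(t_n)\|\le\min\{n,k\}\,\gamma\le\tfrac12 .
\end{equation}
Suppose that this holds for some $n<N$. Then $F(t_n,Y^n)=\dot A(t_n)$. All matrices in the step are block diagonal, and all subspaces split accordingly. The second block $[z^n,b]$ has the full row space $\R^2$. We write $\Delta z=z(t_{n+1})-z(t_n)=h(a_1+t_na_2)+\frac12h^2a_2$.

If $n\ge k$, then $\bX(t_n)$ is invertible. No substep changes the first block of $F$ by its projection, and the coupling term is zero. The substep at leaf $1$ is exact, and both integrators return its result. Hence $z^{n+1}=z^n+\Delta z$. Both $\eps^{(n)}$ and the left-hand side of A2 vanish. From now on let $n<k$.

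(b) \emph{The pre-augmented spaces.} Row $n$ and column $n$ of $\bX(t_n)$ are zero, and the remaining submatrix is invertible. So the column and row spaces of $\bX(t_n)$ both equal $e_n^\perp$, and $\eps^{(n)}=\mu$. The vector $\dot\bX e_k=\mu\sum_{j<k}e_j$ does not lie in $e_n^\perp$, whereas all rows of $\dot\bX$ other than row $n$ do. The pre-augmentation therefore enlarges the column space of $\bX(t_n)$ to the whole space and leaves its row space unchanged. For $\bX^\top$ the roles are exchanged. The pre-augmented column space of the second block is
\[
\mathcal S_0=\spn\{z^n,\ b,\ a_1+t_na_2,\ g_n+\psi\}.
\]
In each block, one of the two pre-augmented spaces is the whole space. Since $F$ is block diagonal, A2 holds with $\eps_{2r}=0$.

The first block of $F$ does not depend on $Y$. A substep thus either reproduces the first block of $A(t)$, or deletes its $n$th column or row. In the first case the coupling term is zero. In the second case its nonzero column is $-\mu(t-t_n)g_n$, with integral $-\gamma g_n$ over the step. The term $\nu\dot\varphi$ has integral zero, so the last column returns to $b$ in every substep.

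(c) \emph{The parallel step.} Here the pre-augmented row space is the whole space in both blocks. The substep at leaf $1$ is exact, and leaf $2$ contributes nothing to \eqref{eq:assemble}. The substep at the root deletes row $n$ of the first block and produces the column $z^n+\bP_{\mathcal S_0}(\Delta z-\gamma g_n)$, where $\bP_{\mathcal S_0}$ is the orthogonal projection onto $\mathcal S_0$. After assembly the first block is exact, and
\[
z^{n+1}=z^n+\Delta z-\gamma\bP_{\mathcal S_0}g_n .
\]
Since $g_n+\psi\in\mathcal S_0$, we have $\bP_{\mathcal S_0}g_n=g_n+(\bI-\bP_{\mathcal S_0})\psi$. The $\psi$-component of the error thus changes by $-\gamma\dist(\psi,\mathcal S_0)^2$.

(d) \emph{The augmented step.} The substep at leaf $2$ reproduces $\bX(t)$. Row $n$ of $\bX(t_{n+1})$ does not lie in $e_n^\perp$, so the new row space is the whole space. The substep at leaf $1$ deletes column $n$ of the first block and produces the column $z^n+\Delta z-\gamma g_n$. The new column space of the second block is therefore
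\[
\mathcal S_1=\mathcal S_0+\spn\{a_2-\mu g_n\}.
\]
The substep at the root reproduces $\bX(t)$, and $z^{n+1}=z^n+\bP_{\mathcal S_1}\Delta z$. Both $\Delta z-\gamma g_n$ and $g_n+\psi$ lie in $\mathcal S_1$, which gives
\[
z^{n+1}=z^n+\Delta z+\gamma(\bI-\bP_{\mathcal S_1})\psi .
\]
The $\psi$-component of the error changes by $\gamma\dist(\psi,\mathcal S_1)^2$. In both (c) and (d) the norm of the error grows by at most $\gamma$, which completes the induction for \eqref{eq:induction}.

(e) \emph{Accumulation.} The vector $w_0=\psi-g_n+\mu t_na_1-\mu a_2$ has norm at most $2$. Both $w_0$ and $a_0$ are orthogonal to $b$, $a_1+t_na_2$, $g_n+\psi$ and $a_2-\mu g_n$. From $\langle w_0,z(t_n)\rangle=\mu t_n^2/2$ and \eqref{eq:induction} we get $|\langle w_0,z^n\rangle|\le3/2$ and $\langle a_0,z^n\rangle\ge1/2$. Hence $w=w_0+\beta a_0$ is orthogonal to $\mathcal S_1$ for some $|\beta|\le3$. As $\langle w,\psi\rangle=1$ and $\|w\|^2\le13$,
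\[
\dist(\psi,\mathcal S_0)^2\ge\dist(\psi,\mathcal S_1)^2\ge\tfrac1{13}.
\]
For either integrator, the $k$ changes of the $\psi$-component have the same sign. Therefore
\[
\|Y^N-A(1)\|\ge\frac{k\gamma}{13}=\frac{h\ea}{26},\qquad\ea=k\mu h=\min\{\eps,\sqrt k\,h\}.
\]
The claim follows from $\sqrt k\ge\frac12\min\{\sqrt r,\ h^{-1/2}\}$.
\end{proof}

\begin{remark}
For $r=N+3$ and $\eps=1$, the error is at least $h^{3/2}/26$. This does not hinge on the choice $\vartheta=0$. The matrix $\bX(t_n)$ is a diagonal matrix times $\bI+\sum_{j<k}e_je_k^\top$, so its nonzero singular values are at least $\mu h/(1+\sqrt k)\ge h^2/2$. Those of $[z^n,b]$ are at least $1/2$. Truncation by a singular value decomposition with any tolerance below $h^2/2$, such as the value $0.1h^3$ used in \cite[Section~6.2]{KS}, therefore produces the same iterates. They also remain the same if zero rows and columns are appended, so the rank can be made arbitrarily small compared with the dimensions.
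\end{remark}

\end{document}
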